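# A closed-form limit for the least propellant of low-thrust transfers about a generic, nearly spheroidal rotating asteroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time–propellant Pareto front of a low-thrust transfer ends at the least propellant over all flight times. We determine this infinite horizon value for a spacecraft confined to a spherical shell outside the synchronous radius of a uniformly rotating asteroid. The gravity field is Vinti's integrable field, with a small fixed oblateness, plus $\varepsilon$ times a harmonic potential whose coefficients are independent and have densities. For all but countably many spin rates, and for end states whose unperturbed tori lie in the shell, the least velocity increment converges in probability as $\varepsilon\to0$. The limit is an explicit function of the two Jacobi constants, so every such maneuver that preserves the Jacobi constant becomes free. This holds although the system is analytic and nearly integrable, and it fails in the planar model. We obtain no upper bound on the flight time.

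## I. Introduction

Low-thrust trajectory design trades flight time against propellant. Building on [3], Vertovec, Ober-Blöbaum and Margellos [1], [2] compute this trade-off near a rotating asteroid from a Hamilton–Jacobi–Bellman (HJB) equation. Their Pareto front is parameterized by rays issuing from the utopian point, whose first component is the best final mass over all flight times. A grid covers only a bounded range of flight times, so it does not determine this component.

For a point mass, time-free transfers are classical [4]. In a rotating frame the Jacobi integral gives a lower bound on the cost, an idea used by Sweetser [5] for the Earth–Moon problem. Numerical studies show that recurrence and resonances can save propellant [6]–[8]. There is, however, an obstruction. Transfers of arbitrarily small cost are analogues of Easton's strong chains, and these are blocked by Lipschitz first integrals [9], [10]. Near an integrable field, most of the state space is filled by Kolmogorov–Arnold–Moser (KAM) tori, on which three integrals survive.

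We prove that the Jacobi bound is nevertheless asymptotically exact for almost every small harmonic perturbation of Vinti's field [18]. The oblateness must be small, the shell must lie outside the synchronous radius, countably many spin rates are excluded, and the unperturbed tori of the end states must lie in the shell. In this limit the infinite horizon cost depends on position and velocity through one scalar.

The mechanism is that of Arnold diffusion [11]. Generic diffusion has been studied for smooth Hamiltonians in [12], [13] and for analytic ones in [14]–[16]. A satellite model with lunar forcing is treated in [17], under numerically checked hypotheses. Genericity among all Hamiltonians, or among all potentials, gives no information on gravity fields, because Laplace's equation confines these to a subspace of infinite codimension. Our proof uses whiskered tori and their homoclinic orbits, which go back to [11], [19], [20], and Poincaré's idea of testing a first integral on a dense set of resonances. We add two arguments.

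* We vary the field by a point mass. The resulting Melnikov-type functional is harmonic in the position of that mass and singular on the homoclinic orbit. This yields transversality within the class of gravity fields, without any estimate of the splitting.
* We cross the gaps between whiskered tori by thrusting, at a cost proportional to their measure. A local analysis at almost every point of a resonance then suffices. No convexity, shadowing or study of double resonances is needed.

Section II describes the dynamics, the gravity field and the constraints. Section III states and proves the main theorem. Section IV gives its consequences for the Pareto front and for the planar model, and Section V concludes. Three supporting proofs are in the appendices.

## II. Modeling

### A. Spacecraft equations of motion

We choose units in which the gravitational parameter is one. The asteroid spins about $e_3$ at the rate $\omega>0$. In the body frame, the position $q$, velocity $v=\dot q$ and mass $m$ obey

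$$\ddot q+2\omega e_3\times\dot q=\nabla\Phi_U(q)+a,\qquad \dot m=-\frac{m|a|}{v_{\rm exhaust}},\qquad m|a|\le T_{\max}.\tag{2.1}$$

Here $a$ is the thrust acceleration, $U$ is the gravitational potential, and $\Phi_U=U+\frac12\omega^2(q_1^2+q_2^2)$. We write $x=(q,v)$ and denote the flow without thrust by $X_U^t$. Its orbits are called *free*. The Jacobi integral

$$C_U(x)=\tfrac12|v|^2-\Phi_U(q)$$

satisfies $\dot C_U=v\cdot a$. It is the Hamiltonian of $X_U^t$ in the canonical variables $q$ and $p=v+\omega e_3\times q$.

As in [1], the position is confined to a shell $\mathcal B=\{\rho_{\min}<|q|<\rho_{\max}\}$. We set

$$w_U(x)=\sqrt{2\Big(C_U(x)+\max_{\overline{\mathcal B}}\Phi_U\Big)}.\tag{2.2}$$

### B. Gravity field

Vinti's potential of an oblate body [18] is

$$U_c(q)=\operatorname{Re}\big(q_1^2+q_2^2+(q_3-\mathrm ic)^2\big)^{-1/2}=\frac1{|q|}-c^2\,\frac{3q_3^2-|q|^2}{2|q|^5}+O(c^4).$$

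Its flow has three commuting integrals: the inertial energy $E$, the polar angular momentum $H$, and a separation constant $G$ (Appendix I). We abbreviate $C=C_{U_c}=E-\omega H$ and $w=w_{U_c}$.

The actual field is $U=U_c+\varepsilon W$. Let $\mathcal Y_{lj}$ be the standard real exterior solid harmonics of degree $l$.

**Assumption 2.1.** $W=\sum_{l\ge2}\sum_{|j|\le l}W_{lj}\mathcal Y_{lj}$, where the $W_{lj}$ are independent random variables with densities. Almost surely the series converges uniformly on a neighborhood of $\overline{\mathcal B}$.

For example, one may take Gaussian coefficients with a power-law spectrum on a reference sphere of radius less than $\rho_{\min}$. We regard $W$ as a random element of $C^\infty(\overline{\mathcal B})$.

### C. State constraints

A state is *safe* if the connected component of the level set of $(E,G,H)$ through it lies over $\mathcal B$. Let $\mathcal S$ be the set of safe states. Only the end states of a transfer are required to be safe.

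Fix $\omega_0$ with $\omega_0^2\rho_{\min}^3>1$. For $\omega\ge\omega_0$ the shell lies outside the synchronous radius.

**Lemma 2.1.** *There is $c_0=c_0(\rho_{\min},\rho_{\max},\omega_0)>0$ such that the following hold for $0<c<c_0$ and $\omega\ge\omega_0$.*

1. *$\mathcal S$ is open and connected, $dC\neq0$ on $\mathcal S$, and every level set of $C$ in $\mathcal S$ is connected.*
2. *For $x\in\mathcal S$, the supremum of $|v|$ over the safe states with Jacobi constant $C(x)$ is $w(x)$.*
3. *An open subset of $\mathcal S$ of full measure is filled by three-dimensional tori, with local analytic action–angle variables in which $I_3=H$.*

*Moreover, a state whose Kepler ellipse lies in $\mathcal B$ is safe for all small $c$.*

We call these tori *regular*, and write $C=h(I)$ and $\nu=\nabla h$. A torus is *nondegenerate* if $\nu_1\neq0$ and the quadratic form $h''$ is nondegenerate on $\nu^\perp$.

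Let $k\in\mathbb Z^3$ with $k_3\ne0$. We call $k$ *active* on a torus if some complex solid harmonic of order $k_3$ and degree at least two has a nonzero $k$-th Fourier coefficient there.

**Lemma 2.2.** *For $c_0$ small enough and each $c\in(0,c_0)$, there is a countable set $\Omega_c$ such that, for $\omega\in[\omega_0,\infty)\setminus\Omega_c$:*

1. *almost every regular torus is nondegenerate;*
2. *each $k$ with $k_3\neq0$ is active on $\{k\cdot\nu=0\}$, except on a set of zero two-dimensional Hausdorff measure.*

The two lemmas are proved in Appendices I and II.

## III. Optimal Control Problem

### A. Pareto optimality

Given an initial state $x_0$, an initial mass $m_0$ and a target, we wish to minimize $J_1=-m(t_f)$ and $J_2=t_f$. The infimum $J_1^*$ of $J_1$ over all flight times is the first component of the utopian point. By (2.1),

$$m(t_f)=m_0\exp\Big(-\frac1{v_{\rm exhaust}}\int_0^{t_f}|a|\,dt\Big).$$

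We therefore define

$$\Delta_U(x,x')=\inf\int_0^{t_f}|a|\,dt .$$

The infimum is over all $t_f>0$ and all curves $q\in W^{2,\infty}([0,t_f];\mathcal B)$ from $x$ to $x'$ whose acceleration $a$, defined by (2.1), satisfies $\|a\|_\infty<T_{\max}/m_0$. Concatenation gives the triangle inequality for $\Delta_U$. The dry mass is taken into account in Section IV.

The following bound is the energy argument of [5].

**Proposition 3.1.** *For every $U$, each trajectory in $\overline{\mathcal B}$ from $x$ to $x'$ satisfies $\int|a|\,dt\ge|w_U(x')-w_U(x)|$.*

*Proof.* We have $|v|\le w_U$ and $\frac{d}{dt}w_U^2=2v\cdot a$. Hence $\big|\frac d{dt}\sqrt{w_U^2+\delta}\big|\le|a|$ for every $\delta>0$. Integrate and let $\delta\to0$. ∎

Our main result is that this bound is attained in the limit.

**Theorem 3.1.** *Let $0<c<c_0$, $\omega\in[\omega_0,\infty)\setminus\Omega_c$ and $T_{\max}>0$, and let Assumption 2.1 hold. Fix any positive sequence $\varepsilon_n\to0$. Then, almost surely,*

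$$\lim_{n\to\infty}\Delta_{U_c+\varepsilon_nW}(x_0,x_1)=|w(x_1)-w(x_0)|\qquad\text{for all }x_0,x_1\in\mathcal S.\tag{3.1}$$

*In particular, the convergence holds in probability as $\varepsilon\downarrow0$.*

The rest of this section proves the theorem.

### B. Auxiliary value function

**Lemma 3.1.**

1. *$\Delta_U(x,x')$ is upper semicontinuous in $(U,x,x')$, with $U\in C^2(\overline{\mathcal B})$.*
2. *For each compact $Z\subset\mathcal S$ there are $L,\delta_0>0$ such that, for $U$ near $U_c$, $x\in Z$ and $|x-x'|\le\delta_0$,*
$$\Delta_U(x,X_U^1x')\le L|x-x'|,\qquad\Delta_U(X_U^{-1}x,x')\le L|x-x'|.$$
3. *If a free orbit of such a field stays in $Z$, the cost from any of its backward limit points to any of its forward limit points is zero.*

*Proof.* A cubic correction adapts an admissible curve to nearby end states. This correction, and a small change of $U$, alter $a$ uniformly little. Both constraints are strict, which gives part 1.

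For part 2, interpolate between the positions of the two free trajectories with a fixed smooth cutoff on a unit time interval. The residual in (2.1) is $O(|x-x'|)$. Part 3 follows by applying part 2 at both ends of long pieces of the orbit. ∎

Put $\Delta_n=\Delta_{U_c+\varepsilon_nW}$ and define the auxiliary value function

$$D(x,x')=\limsup_{n\to\infty}\Delta_n(x,x').$$

It satisfies the triangle inequality. Points of regular tori are recurrent for $X^t_{U_c}$ and dense in $\mathcal S$. From $x$ we can therefore steer onto the orbit of an arbitrarily close recurrent point, wait for its return, and steer to $x'$. Together with Lemma 3.1(1), this gives, locally on $\mathcal S$,

$$D(x,x')\le\Delta_{U_c}(x,x')\le L|x-x'|.\tag{3.2}$$

Since $\mathcal S$ is connected, $F=D(x_0,\cdot)$ is finite and locally Lipschitz, with $F(x_0)=0$. It does not increase along unperturbed orbits, so it is constant on nonresonant tori. These are dense among the nondegenerate tori. On the latter, $F$ is thus a locally Lipschitz function of $I$.

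Upper semicontinuity and $\Delta_{U_c}(x,x)=0$ also give

$$D(x,x')=\limsup_n\Delta_n(x_n,x_n')\qquad\text{whenever }x_n\to x,\ x_n'\to x'\text{ in }\mathcal S.\tag{3.3}$$

### C. Return map near a resonance

**Definition 3.1.** A *channel* is a compact smooth arc of nondegenerate safe tori on which $h$ is constant and for which there is a primitive $k\in\mathbb Z^3$ with $k_3\ne0$ such that:

* $k\cdot\nu=0$ and $h''(k,k)\neq0$ on the arc;
* $k$ is active at almost every point of the arc.

We will show that $F$ is almost surely constant on a given channel. For this we may subdivide the channel. The constants $L,\delta_0$ will refer to a compact neighborhood $Z$ of its tori.

Make a unimodular change to angles $(\sigma,\varphi,\psi)$, where $\sigma$ is the resonant angle given by $k$. We keep the letters $I,\nu$ for the new actions and frequencies. On the channel $\nu_1=0$, and we may arrange that $\nu_3>0$. Write $\theta=(\sigma,\varphi)$.

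Consider the level of $h-\varepsilon W$ whose value is that of $h$ on the channel. Near the channel it is a graph $I_3=-\mathcal G$, where

$$\mathcal G=g(I_1,I_2)-\varepsilon W/\nu_3+O(\varepsilon^2).$$

With $\psi$ as time, $\mathcal G$ is the Hamiltonian of the free motion on this level. Subscripts on $g$ denote derivatives. The channel is a piece of $\{g_1=0\}$, and Definition 3.1 gives

$$g_{11}\ne0,\qquad b:=\det g''/g_{11}\neq0 .$$

We parameterize the channel as $I(s)$ with $s=I_2$. Then $dI_1/ds=\kappa:=-g_{12}/g_{11}$ and $dg_2/ds=b$. In particular, $g_2$ is irrational for almost every $s$.

Let $u(\sigma)=u(\sigma;s,W)$ be the mean of $-W/\nu_3$ over $(\varphi,\psi)$ on the torus $I(s)$. Let $\Theta$ be the open set of pairs $(s,W)$ for which $g_{11}u$ has a unique maximum point $\sigma^*(s,W)$, and this maximum is nondegenerate.

**Lemma 3.2.** *If $k$ is active at $I(s)$, then $(s,W)\in\Theta$ almost surely.*

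*Proof.* Rotation about $e_3$ shifts only the third of the original angles. The resonant mean of a complex harmonic of order $k_3$ is therefore a multiple of $e^{\mathrm i\sigma}$, and for some degree this multiple is nonzero. Condition on all coefficients except the two that belong to this harmonic. Then

$$g_{11}u=u_0(\sigma)+A\cos\sigma+B\sin\sigma,$$

where $(A,B)$ has a density. The maximum value is convex in $(A,B)$. It is thus differentiable almost everywhere, and there its gradient determines the maximum point. The equations $u'=u''=0$ express $(A,B)$ as a smooth function of $\sigma$, so they are solvable only on a null set. ∎

For now, fix $(s,W^*)\in\Theta$ with $g_2(I(s))$ irrational, and let $u,\sigma^*,\kappa,b,g''$ take their values there. Put $r=r_n=\sqrt{\varepsilon_n}$ and rescale the actions by $(I_1,I_2)=(I_1(s),s)+ry$. The averaged Hamiltonian is

$$\bar{\mathcal G}=\tfrac12g''(y,y)+u(\sigma)=\tfrac12g_{11}(y_1-\kappa y_2)^2+u(\sigma)+\tfrac12by_2^2 .$$

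It has a normally hyperbolic cylinder made of the circles

$$\Gamma^0_\beta=\{\sigma=\sigma^*,\ y=(\kappa\beta,\beta)\}.$$

Each circle has a homoclinic manifold on which $\sigma$ increases from $\sigma^*$ to $\sigma^*+2\pi$:

$$y_2=\beta,\qquad g_{11}(y_1-\kappa\beta)=\sqrt{2g_{11}\big(u(\sigma^*)-u(\sigma)\big)}.\tag{3.4}$$

We work on a fixed large ball in $y$ that contains these manifolds for $|\beta|\le5$.

For the time-$\tau$ map of $\bar{\mathcal G}$, the derivative of the final angles with respect to the initial $y$ is $\tau g''+O(\tau^2)$. Fix $\tau>0$ so small that this matrix is everywhere invertible. Let $\Psi_\alpha$ be the time-$\tau$ map followed by the rotation $\varphi\mapsto\varphi+\alpha$.

Set $N=\lfloor\tau/(2\pi r)\rfloor$ and $\alpha_n=2\pi Ng_2(I(s))$. Let $\Psi_{n,W}$ be the $N$-th return map of the free flow to the section $\psi=0$, in the coordinates $(y,\theta)$. It is exact symplectic for $y\,d\theta$. We claim that

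$$\Psi_{n,W}-\Psi_{\alpha_n}\to0\ \text{ in }C^\infty\qquad\text{as }n\to\infty,\ W\to W^*.\tag{3.5}$$

Indeed, with $\tilde\theta=(\sigma,\varphi-g_2(I(s))\psi)$ the equations of motion are

$$\frac{d\tilde\theta}{d\psi}=rg''y+O(r^2),\qquad\frac{dy}{d\psi}=\frac r{\nu_3}\,\partial_\theta W+O(r^2).$$

Since $g_2(I(s))$ is irrational, the leading terms have uniform means in $\psi$, given by the vector field of $\bar{\mathcal G}$. The averaging theorem [22] states that solutions then approach the averaged solutions, uniformly for $0\le r\psi\le\tau$. The variational equations of every order have the same form, which proves (3.5).

The twist makes small jumps cheap. Let $z,z'$ be nearby points of the section, at distance $d$ in the coordinates $(y,\theta)$, and write $\Psi=\Psi_{n,W}$. For states $x$ near $z$ and $x'$ within $\frac34\delta_0$ of $\Psi z'$, and for large $n$,

$$\Delta_n(x,x')\le L_1rd+L|x-z|+L|x'-\Psi z'|.\tag{3.6}$$

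The last two distances are measured in the original state space. To see this, use the implicit function theorem to choose $z''$ with the angles of $z$ such that $\Psi z''$ has the angles of $\Psi z'$. The pairs $(z,z'')$ and $(\Psi z'',\Psi z')$ differ only in their actions, and by $O(rd)$. Now follow the orbit of $z''$, and apply Lemma 3.1(2) in its first and last unit of time.

For $\gamma>0$ define

$$\mathcal A_\alpha=\big\{\beta\in[-1,2]:\ |j(\alpha+\tau b\beta)-2\pi i|\ge\gamma j^{-3/2}\ \text{ for all } i\in\mathbb Z,\ j\ge1\big\}.$$

Its complement in $[-1,2]$ has measure $O(\gamma)$, uniformly in $\alpha$.

**Proposition 3.2.** *Fix $\gamma>0$ and a sufficiently long compact interval $J\subset(\sigma^*,\sigma^*+2\pi)$. If an exact symplectic map $\Psi$ is close enough to $\Psi_\alpha$ in $C^\infty$, uniformly in $\alpha$, the following hold for all $\beta\in\mathcal A_\alpha$.*

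1. *There is an invariant circle $\Gamma_\beta$ on which $\Psi$ is conjugate to the rotation by $\alpha+\tau b\beta$. The least distance between $\Gamma_\beta$ and $\Gamma_{\beta'}$ is at most $L_2|\beta-\beta'|$, with $L_2$ independent of $\gamma$.*
2. *Branches of its unstable and stable manifolds extend to Lagrangian graphs $y=Y^{\rm u}_\beta(\theta)$ and $y=Y^{\rm s}_\beta(\theta)$ over $J\times\mathbb T$. As $\Psi-\Psi_\alpha\to0$, the circle and these branches approach $\Gamma_\beta^0$ and (3.4) uniformly.*
3. *The graphs depend continuously, in $C^1$, on $(\Psi,\beta)$. For fixed $\beta$ and a smooth finite-parameter family of such maps, they are jointly $C^1$ in $\theta$ and the parameters.*
4. *Another such map that agrees with $\Psi$ near $\Gamma_\beta$ has the same circle and the same local invariant manifolds.*
5. *$Y_\beta^{\rm u}-Y_\beta^{\rm s}$ has a zero in the interior of $J\times\mathbb T$.*

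The proof is in Appendix III. By (3.5), the proposition applies to $\Psi_{n,W}$ for all $n\ge n_0$ and all $W$ in a neighborhood $\mathcal O$ of $W^*$ in $C^\infty(\overline{\mathcal B})$.

### D. Transversality for harmonic potentials

**Proposition 3.3.** *After shrinking $\mathcal O$ and increasing $n_0$, the following holds for each $n\ge n_0$ and each $\beta\in\mathcal A_{\alpha_n}$. Almost surely on the event $W\in\mathcal O$, all interior zeros of $Y_\beta^{\rm u}-Y^{\rm s}_\beta$ are nondegenerate.*

*Proof.* We drop the index $\beta$. Let $\mathcal T$ be the compact set swept out by $\Gamma$ under the free flow. A zero $\theta_0$ of $Y^{\rm u}-Y^{\rm s}$ gives a point $z$ of the section whose orbit is homoclinic to $\mathcal T$. Denote the position along this orbit by $q(t)$, and the projection to position space by $\pi$.

*Step 1: the homoclinic orbit can be reached from the center of the body.* The unperturbed torus $I(s)$ lies outside the open solid spheroid $\lambda<\lambda_1$ of Appendix I, and it touches the equator of that spheroid. The states of the torus over this equator form two orbits of the rotation group about $e_3$. Along them $\sigma$ advances at the rate $k_3\neq0$. Hence only finitely many points of the equator belong to $\pi\mathcal T_0$, where $\mathcal T_0=\{I=I(s),\ \sigma=\sigma^*\}$.

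Choose any other point $q_*$ of the equator, and a state $x_*$ of the torus above it. The segment from $0$ to $q_*$ has a bounded convex open neighborhood $Q$ whose closure misses $\pi\mathcal T_0$. For small $\mathcal O$ and large $n_0$, the closure also misses $\pi\mathcal T$, because the averaging approximation holds between returns as well.

Along the homoclinic orbit $I-I(s)=O(r)$, and at some time $\sigma=\sigma(x_*)$. The unperturbed flow on $\{I=I(s),\ \sigma=\sigma(x_*)\}$ is minimal. Within a bounded further time, the orbit therefore passes as close to $x_*$ as we wish, provided $n_0$ is large. Thus $q(t)$ enters $Q$. The same argument with a second point of the equator shows that $q(t)$ is not confined to a vertical line. These choices are uniform in $\beta$ and $\theta_0$.

*Step 2: reduction to a linear functional.* Consider the event that there is a degenerate zero at which the derivative of $Y^{\rm u}-Y^{\rm s}$, with respect to $\theta$ and the coefficients of degree at most $l$, maps onto $\mathbb R^2$. This event is the projection of a Borel set, so it is measurable. Condition on the higher coefficients. The zeros at which the derivative is onto form a $C^1$ manifold of the same dimension as the space of remaining coefficients. The degenerate ones are the critical points of its projection to that space. By Sard's theorem the event has probability zero.

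It therefore suffices to show that, for every harmonic $W\in\mathcal O$ and every interior zero $\theta_0$, the derivative is onto for some $l$. Suppose not. The matrices $\partial_\theta Y^{\rm u}$ and $\partial_\theta Y^{\rm s}$ are symmetric, so there is $e\in\mathbb R^2\setminus\{0\}$ with $\partial_\theta Y^{\rm u}e=\partial_\theta Y^{\rm s}e$ at $\theta_0$, and such that

$$\Lambda(V):=\frac{d}{d\mu}\Big|_{\mu=0}e\cdot\big(Y^{\rm u}-Y^{\rm s}\big)(\theta_0;W+\mu V)$$

vanishes on every $\mathcal Y_{lj}$ with $l\ge2$.

By Proposition 3.2(3), $\Lambda$ is defined and linear on $C^\infty(\overline{\mathcal B})$, and it is continuous along smooth finite-parameter families. Difference quotients of a smooth family form a smooth family. Hence $\Lambda$ also commutes with differentiation in parameters.

The vector with angular part $e$ and action part $\partial_\theta Y^{\rm u}e$ is tangent to both invariant manifolds at $z$. Transport it by the linearized flow, obtaining $\xi(t)$ with position component $\xi_q(t)$. We claim that, if $V$ vanishes near $\pi\mathcal T$,

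$$\Lambda(V)=\pm r\int_{\mathbb R}\nabla V(q(t))\cdot\xi_q(t)\,dt.\tag{3.7}$$

By Proposition 3.2(4), such a $V$ leaves the local invariant manifolds unchanged. Flowing a distant past point and a distant future point of the orbit with the perturbed field therefore gives curves, parameterized by $\mu$, in the perturbed unstable and stable manifolds. Their derivatives $\zeta^{\rm u}(t)$ and $\zeta^{\rm s}(t)$ vanish for $t\ll0$ and $t\gg0$, respectively. By the variational equation, the symplectic product of either with $\xi(t)$ has time derivative $\pm\varepsilon_n\nabla V\cdot\xi_q$, with the same sign for both. The product of $\zeta^{\rm u}(0)-\zeta^{\rm s}(0)$ with $\xi(0)$ is thus $\pm\varepsilon_n$ times the integral in (3.7).

Projecting to the section along the flow does not change this product, because $\xi$ is tangent to the Jacobi level. On the section the symplectic form is $r\,dy\wedge d\theta$. Since the graphs are Lagrangian, the product equals $r\Lambda(V)$. This proves (3.7).

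*Step 3: variation by a point mass.* By (3.7), $\Lambda(V)$ depends only on the germ of $V$ along the compact set $\pi\mathcal T\cup q(\mathbb R)$. For $\bar q$ outside this set we may therefore define

$$M(\bar q)=\Lambda\big(|\cdot-\bar q|^{-1}\big).$$

This function is harmonic. The derivatives of $|q-\bar q|^{-1}$ of order $l$ at $\bar q=0$ are solid harmonics of degree $l$. All derivatives of $M$ of order at least two thus vanish at $0$.

The orbit meets $\overline Q$ only within a bounded time interval. So $Q\setminus q(\mathbb R)$ is obtained from $Q$ by removing a curve of finite length, and it is connected. Consequently $M$ is affine, and hence bounded, on $Q\setminus q(\mathbb R)$.

*Step 4: $M$ is unbounded.* The functions $q(t)$ and $\xi_q(t)$ are analytic. Suppose that $\xi_q=f(t)\dot q$ on an interval where $\dot q\ne0$. The linearized Jacobi integral gives $\dot f|\dot q|^2=0$, so $\xi$ is a constant multiple of the vector field. This is impossible, since $\xi(0)\neq0$ is tangent to the section. By Step 1, there is then a compact time interval on which

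$$q\in Q,\qquad e_3\times\dot q\ne0,\qquad \xi_q\times\dot q\neq0 .$$

Only finitely many points of this arc are visited more than once. Otherwise, pairs of distinct times with equal positions would accumulate at a pair $t\neq t'$. On a Jacobi level the speed is determined by the position. The two regular analytic arcs would therefore satisfy $q(t+d)=q(t'\pm d)$ for small $d$. The plus sign makes the orbit periodic, and by (2.1) the minus sign forces $e_3\times\dot q=0$. Both are excluded.

Choose a point $q(t_1)$ of the arc that is visited only once. Choose a unit vector $\mathbf n\perp\dot q(t_1)$ with $\mathbf n\cdot\xi_q(t_1)\neq0$, and put $\bar q=q(t_1)+d\,\mathbf n$. Split $|\cdot-\bar q|^{-1}$ with a cutoff that equals one near $q(t_1)$ and has small support. The outer part is a smooth family up to $d=0$, so its contribution to $M$ is bounded. For the inner part, use (3.7) and substitute $t=t_1+d\,t'$. Dominated convergence gives

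$$\lim_{d\downarrow0}d\,M(\bar q)=\pm r\int_{\mathbb R}\frac{\xi_q(t_1)\cdot(\mathbf n-t'\dot q(t_1))}{(1+t'^2|\dot q(t_1)|^2)^{3/2}}\,dt'=\pm\frac{2r\,\mathbf n\cdot\xi_q(t_1)}{|\dot q(t_1)|}\ne0 .$$

This contradicts Step 3. ∎

### E. Cost along a channel

For $(s,W)\in\Theta$, let $z(s)$ be the state with actions $I(s)$ and angles $(\sigma^*(s,W),0,0)$. We measure the cost of advancing by $r_n$ along the channel by

$$\mathcal E_n(s,W)=\frac1{r_n}\ \sup_{|x-z(s+r_n)|\le\delta_0/2}\Big(\Delta_n(z(s),x)-L|x-z(s+r_n)|\Big).$$

We set $\mathcal E_n=\infty$ where this is undefined. By Lemma 3.1(1), $\mathcal E_n$ is a Borel function.

**Lemma 3.3.** *For almost every $s$, almost surely $\limsup_n\mathcal E_n(s,W)\le0$.*

*Proof.* Take an interior point $s$ where $k$ is active and $g_2$ is irrational. Fix $W^*$ with $(s,W^*)\in\Theta$ and a small $\gamma>0$. Choose $\mathcal O$ and $n_0$ as above. The constants in the $O(\cdot)$ terms below do not depend on $\gamma$.

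Let $n\ge n_0$ and $\mathcal A=\mathcal A_{\alpha_n}$. The pairs $(\beta,W)$ for which $Y_\beta^{\rm u}-Y_\beta^{\rm s}$ has a nondegenerate interior zero form a relatively open subset of $\mathcal A\times\mathcal O$. By Propositions 3.2(5) and 3.3 and Fubini's theorem, for almost every $W\in\mathcal O$ such a zero exists for almost every $\beta\in\mathcal A$. Fix such a $W$.

By Lemma 3.1(3), transfers within one circle have zero cost. Choose $\beta_0,\beta_1\in\mathcal A$ within $O(\gamma)$ of $0$ and $1$, and put

$$f(\beta)=\Delta_n(\Gamma_{\beta_0},\Gamma_\beta),\qquad\beta\in\mathcal A.$$

The gaps of $\mathcal A$ are short. By (3.6) and Proposition 3.2(1), $f$ is Lipschitz with constant $L_1L_2r$.

A nondegenerate zero at $\beta$ persists as a zero of $Y_\beta^{\rm u}-Y_{\beta'}^{\rm s}$, and of $Y^{\rm u}_{\beta'}-Y^{\rm s}_\beta$, for all nearby $\beta'\in\mathcal A$. The resulting heteroclinic orbits and Lemma 3.1(3) show that $f$ is constant near $\beta$ in $\mathcal A$.

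Extend $f$ affinely across the gaps. Its derivative vanishes almost everywhere on $\mathcal A$, and the gaps have total length $O(\gamma)$. Hence $f(\beta_1)=O(\gamma r)$.

The states $z(s)$ and $z(s+r)$ are moved onto the section by changing $I_3$ by $O(r^2)$. For small $\mathcal O$ and large $n$, the resulting points are within $O(\gamma)$ of $\Gamma_{\beta_0}$ and $\Gamma_{\beta_1}$, respectively, in the coordinates $(y,\theta)$. The preimage of the second point under $\Psi$ is also within $O(\gamma)$ of $\Gamma_{\beta_1}$. Two applications of (3.6) now give $\mathcal E_n\le O(\gamma)$.

Thus, for every $\delta>0$, each such $W^*$ has a neighborhood on which $\limsup\mathcal E_n\le\delta$ almost surely. Countably many of these neighborhoods cover $\{W:(s,W)\in\Theta\}$, and Lemma 3.2 completes the proof. ∎

**Proposition 3.4.** *For a given channel, almost surely, $F=D(x_0,\cdot)$ is constant on the channel for every $x_0\in\mathcal S$.*

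*Proof.* By Fubini's theorem, almost every $W$ satisfies $(s,W)\in\Theta$ and $\limsup\mathcal E_n(s,W)\le0$ for almost every $s$. Fix such a $W$, a number $\delta>0$, and a compact interval $[s_0,s_1]$ in the open set $\{s:(s,W)\in\Theta\}$. On this interval $z(s)$ has a Lipschitz constant $L_3$.

Call $s$ *bad* if $\mathcal E_n(s,W)>\delta$, and *good* otherwise. The bad points of $[s_0,s_1]$ have measure $\mu_n\to0$. Some translate of the lattice $r_n\mathbb Z$ contains at most $\mu_n/r_n$ of them. Consecutive good lattice points $s<s'$ are at most $\mu_n+r_n$ apart, so for large $n$

$$\Delta_n(z(s),z(s'))\le\delta r_n+LL_3(s'-s-r_n).$$

These costs sum to at most $\delta(s_1-s_0)+LL_3\mu_n$. The first and last good points tend to $s_0$ and $s_1$. By (3.3), and since $\delta$ is arbitrary, $D(z(s_0),z(s_1))=0$.

The Lipschitz function $F(I(s))$ is therefore locally nonincreasing on an open set of full measure, and hence nonincreasing. Replacing $(I_2,\varphi)$ by $(-I_2,-\varphi)$ reverses the channel and gives the opposite inequality. ∎

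### F. Proof of Theorem 3.1

Proposition 3.1 gives the lower bound, since $w_{U_c+\varepsilon_nW}\to w$. It remains to bound $F=D(x_0,\cdot)$ from above.

We return to the original action variables. Near a nondegenerate torus, $(h,\nu_2/\nu_1,\nu_3/\nu_1)$ are coordinates on action space. For integers $j_2$ and $j_3\ne0$, put

$$\chi=(j_2\nu_2+j_3\nu_3)/\nu_1,\qquad j(I)=(-\chi,j_2,j_3)\in\nu^\perp .$$

The form $h''$ has at most two null directions in $\nu^\perp$. We can thus choose two nonproportional pairs $(j_2,j_3)$ for which $h''(j,j)\ne0$ near the given torus. They define coordinates $(h,\chi,\chi')$ on a small box.

On a plane where $\chi$ is a rational constant, $j(I)$ is a multiple of a fixed primitive vector $k$. By Lemma 2.2(2) and Fubini's theorem, the segment $h=\text{const}$ in this plane is a channel for almost every value of $h$. Choose countably many such channels whose union is dense in the box. By Proposition 3.4 and continuity, $F$ is almost surely independent of $\chi'$. By symmetry it is also independent of $\chi$.

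Countably many boxes cover almost all of $\mathcal S$. Hence, almost surely and for every $x_0$, we have $dF\wedge dC=0$ almost everywhere. Since $F$ is locally Lipschitz, Lemma 2.1(1) gives $F=f\circ C$, with $f$ locally Lipschitz on the interval $C(\mathcal S)$.

Let $x=(q,v)$ be a safe state such that $f$ is differentiable at $C(x)$. Apply a small constant acceleration $a$, parallel to $\pm v$, for a short time $t$. The inequality $D\le\Delta_{U_c}$ gives $F(x(t))-F(x)\le|a|t$. Since $\dot C=v\cdot a$, it follows that $|f'(C)|\,|v|\le1$. Taking the supremum over the level and using Lemma 2.1(2), we obtain

$$|f'(C)|\le\frac1w=\frac{dw}{dC}.$$

Integration gives $D(x_0,x_1)\le|w(x_1)-w(x_0)|$. ∎

## IV. Consequences and Results

### A. The end of the Pareto front

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, let $x_0\in\mathcal S$, let $\mathcal C\subset\mathcal S$ be a nonempty target, and require $m>m_{\rm dry}$. Put*

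$$m^*=m_0\exp\Big(-\frac{1}{v_{\rm exhaust}}\inf_{x\in\mathcal C}|w(x)-w(x_0)|\Big).$$

*If $m^*>m_{\rm dry}$, then almost surely $J_1^*\to-m^*$ as $n\to\infty$. If $m^*<m_{\rm dry}$, the target is unreachable for large $n$.*

*Proof.* Proposition 3.1 applies to every trajectory of (2.1) in the shell, and $w_{U_c+\varepsilon_nW}\to w$ uniformly. Conversely, the transfers defining $\Delta_n$ satisfy $m|a|\le T_{\max}$, and Theorem 3.1 applies to each point of $\mathcal C$. ∎

The limit depends neither on the maximum thrust nor on the realization of $W$. The theorem also identifies the lower semicontinuous envelope of the cost at the Kepler field $U_0=1/|q|$.

**Corollary 4.2.** *For all but countably many $\omega\ge\omega_0$, and all $x_0,x_1$ whose Kepler ellipses lie in $\mathcal B$,*

$$\liminf_{U\to U_0}\Delta_U(x_0,x_1)=|w_{U_0}(x_1)-w_{U_0}(x_0)|,$$

*where $U$ ranges over exterior harmonic potentials of unit mass and converges in $C^\infty(\overline{\mathcal B})$.*

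*Proof.* Take $c_j\to0$ and exclude $\bigcup_j\Omega_{c_j}$. The end states are safe for large $j$. Apply Theorem 3.1 for each $j$, choose a diagonal sequence, and use Proposition 3.1. ∎

To show the size of the effect, we evaluate this formula with the mass $1.4091\cdot10^{12}$ kg and the shell from 1 km to 8.74 km used in [1]. We take a spin period of 4.07 h, for which $\omega^2\rho_{\min}^3\approx1.96$ in our units.

| Transfer between circular orbits | Standard maneuver | Corollary 4.2 |
|---|---|---|
| Prograde equatorial, 1.5 km to 6 km | 112 mm/s (Hohmann) | 37 mm/s |
| Polar, 1.5 km to 6 km | 112 mm/s (Hohmann) | 6.3 mm/s |
| Inclination 0° to 30° at 6 km | 65 mm/s (one impulse) | 12 mm/s |

These are limiting values for nearly spherical bodies. Castalia, the asteroid considered in [1], is strongly elongated and is not covered by the theorem.

*Remark 1.* Since $|\dot H|\le\rho_{\max}|a|+O(\varepsilon)$, a transfer that changes $H$ at vanishing cost takes a time of order at least $1/\varepsilon$. The limits $t_f\to\infty$ and $\varepsilon\to0$ therefore do not commute. We expect the transfers constructed here to be exponentially long.

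### B. The planar model

The computation in [1] confines the motion to the equatorial plane. Let $\Delta_U^{\rm pl}$ be the cost in that model. Its infinite horizon behavior is different.

**Proposition 4.1.** *Let $x_0$ be a safe planar state on a two-dimensional unperturbed torus, near which $h$ and the frequency ratio $\varpi$ are coordinates on the planar action space. If the planar state $x_1$ is not on this torus, then for every harmonic $W$*

$$\liminf_{\varepsilon\to0}\Delta^{\rm pl}_{U_c+\varepsilon W}(x_0,x_1)>0 .$$

*Proof.* Take a small neighborhood $\{|h-h(x_0)|<\delta,\ |\varpi-\varpi(x_0)|<\delta\}$ of the torus that excludes $x_1$. Let $\mathcal D$ be a closed set of uniformly Diophantine ratios that has positive measure on each side of $\varpi(x_0)$, within distance $\delta/2$.

The isoenergetic KAM theorem [23] gives diffeomorphisms $\Xi_\varepsilon\to\mathrm{id}$ in $C^1$ that map the unperturbed tori with $\varpi\in\mathcal D$ onto invariant tori. Free orbits cannot cross the levels of $\varpi_\varepsilon=\varpi\circ\Xi_\varepsilon^{-1}$ with values in $\mathcal D$. The measure of the part of $\mathcal D$ between $\varpi(x_0)$ and $\varpi_\varepsilon(x)$ is therefore a first integral, with a Lipschitz constant independent of $\varepsilon$.

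Under thrust, this integral and $C_U$ both change at a rate $O(|a|)$. Leaving the neighborhood changes one of them by an amount bounded away from zero. ∎

At $c=0$ the frequency ratio is a strictly monotone function of the semi-major axis, so the hypothesis holds at any given noncircular Kepler state when $c$ is small. For two such states on different tori with the same Jacobi constant, the planar cost stays positive. Under the hypotheses of Theorem 3.1, the spatial cost tends to zero.

## V. Conclusion

We have found the limit of the least propellant between safe states for almost every small harmonic perturbation of a slightly oblate Vinti field. The result holds in a shell outside the synchronous radius, for all but countably many spin rates. Only changes of the Jacobi constant cost propellant in this limit, and they can be made at the greatest speed the shell allows.

The proof gives no rate of convergence and no upper bound on the flight time. The required smallness of $\varepsilon$ may depend on the oblateness. It remains open whether the formula holds when $\varepsilon$ is comparable to $c^2$, and what replaces it for strongly irregular bodies.

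## Appendix I: Proof of Lemma 2.1

Use the spheroidal coordinates defined by $q_1^2+q_2^2=(\lambda^2+c^2)(1-\eta^2)$ and $q_3=\lambda\eta$. Then $|q|^2=\lambda^2+c^2(1-\eta^2)$ and $U_c=\lambda/(\lambda^2+c^2\eta^2)$. The equation $E=\frac12|p|^2-U_c$ separates [18] into

$$(\lambda^2+c^2)p_\lambda^2=R(\lambda)-G^2,\qquad R(\lambda)=2E\lambda^2+2\lambda+\frac{c^2H^2}{\lambda^2+c^2},$$

$$(1-\eta^2)p_\eta^2+\frac{H^2}{1-\eta^2}=G^2+2Ec^2\eta^2 .$$

Safe orbits never leave the shell, so their momenta $p$ are bounded. As $c\to0$ they accumulate only on Kepler ellipses in $\overline{\mathcal B}$. For small $c$, their integrals thus lie near a compact set on which $E<0<G$.

In that range $R$ is strictly concave for $\lambda\ge\rho_{\min}/4$. Its maximum point $\lambda_*$ and its maximum value $G_*^2$ both equal $-1/(2E)+O(c^2)$, in $C^1$ as functions of $(E,H)$.

For $|H|\le G\le G_*$, the part of the level set with $\lambda\ge\rho_{\min}/4$ is compact and connected. It projects onto $\{\lambda_1\le\lambda\le\lambda_2,\ \eta^2\le\zeta\}$, where $R(\lambda_i)=G^2$ and $(1-\zeta)(G^2+2Ec^2\zeta)=H^2$. The root $\zeta$ has bounded derivatives in $(E,G,H)$. The level set is safe exactly when

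$$\lambda_1^2+c^2(1-\zeta)>\rho_{\min}^2,\qquad\lambda_2^2+c^2<\rho_{\max}^2.\tag{A.1}$$

This proves that $\mathcal S$ is open, and it proves the last assertion of the lemma. The level sets with $0<|H|<G<G_*$ are regular tori, so the Liouville–Arnold theorem gives part 3.

We now deform a safe triple $(E,G,H)$ at constant $C$, in two stages.

First increase $G$ to $G_*$ at fixed $(E,H)$. Then $\lambda_2$ decreases, and $d\lambda_1/d(G^2)=1/R'(\lambda_1)$ is bounded below by a positive constant. Hence (A.1) persists for small $c$.

Next increase $E$ along the curve $H=(E-C)/\omega$, $G=G_*$. On this curve

$$\frac{dG_*}{dE}=\lambda_*^{3/2}+O(c^2)>\frac1{\omega_0}\ge\Big|\frac{dH}{dE}\Big|,$$

so $|H|\le G$ persists. Also $\lambda_*$ increases at a rate bounded below. The triple therefore stays safe until $\lambda_*^2+c^2$ reaches $\rho_{\max}^2$.

The second curve depends only on $C$, so any two safe triples with the same $C$ are joined by a path of such triples. The states over a compact path form a compact set with connected fibers. Hence each level of $C$ in $\mathcal S$ is connected.

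Any two of these curves reach a common value of $\lambda_*$ close to the outer limit. The triples with this $\lambda_*$ and $|H|\le G=G_*$ are safe. They form an arc parameterized by $H$, since $E$ and $G_*$ vary with $H$ only at order $c^2$. Thus $\mathcal S$ is connected.

Finally, regard $\Phi_{U_c}=1/|q|+\frac12\omega^2(|q|^2-q_3^2)+O(c^2)$ as a function of $|q|$ and $q_3^2$. On $\overline{\mathcal B}$ its first partial derivative is positive and its second is negative. Its maximum is therefore on the outer equator, and it has no critical point off the axis. On the axis $\partial U_c/\partial q_3\neq0$. Hence $dC\ne0$. The deformation above produces safe states, on the given level, whose positions tend to the outer equator. Their speeds tend to $w$, which proves part 2. ∎

## Appendix II: Proof of Lemma 2.2

Parameterize the tori by $(\lambda_1,\lambda_2,H/G)$ in the two connected domains

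$$\lambda_1>\rho_{\min}/2,\qquad1<\lambda_2/\lambda_1<4\rho_{\max}/\rho_{\min},\qquad0<\pm H/G<1 .$$

The equations $R(\lambda_i)=G^2$ are linear in $(E,G^2)$. After rescaling to $\lambda_1=1$ and taking a divided difference, they are uniformly close to the Kepler equations. For small $c_0$, each parameter value therefore defines a regular torus that depends analytically on the parameters. All safe regular tori are included.

Let $I_\lambda,I_\eta$ be the actions of the separated motions, and take $I=(I_\lambda+I_\eta+|H|,\ I_\eta+|H|,\ H)$. At $c=0$ these are Delaunay's actions.

We claim that the following analytic functions do not vanish identically on either domain:

* the frequency $\nu_1$;
* the minor $E_{11}E_{22}-E_{12}^2$ of the Hessian of $E(I)$;
* for each $k$ with $k_3\ne0$, the squared modulus of the $k$-th Fourier coefficient of a suitable harmonic of order $k_3$.

Each is homogeneous under the simultaneous scaling of lengths and $c$, and the domains are unbounded. It is therefore enough to prove the claim for arbitrarily small $c$ at a fixed parameter value.

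Averaging the $c^2$ term of the potential over the Delaunay angles gives

$$E=-\frac1{2I_1^2}+c^2\,\frac{I_2^2-3I_3^2}{4I_1^3I_2^5}+O(c^4).$$

This settles the first two functions.

For the third, set $c=0$. Let $\vartheta_1,\vartheta_2,\vartheta_3$ be the Delaunay angles, $f$ the true anomaly and $\iota$ the inclination. The harmonic of degree $l$ and order $k_3$ has the expansion [21]

$$|q|^{-l-1}e^{\mathrm ik_3\vartheta_3}\sum_{|j|\le l}F_j(\iota)\,e^{\mathrm ij(\vartheta_2+f)} .$$

For even $l-j$, the function $F_j$ is a nonzero multiple of a Wigner function. It is analytic and not identically zero. The $k$-th Fourier coefficient is

$$\frac{F_{k_2}(\iota)}{2\pi}\int_0^{2\pi}|q|^{-l-1}e^{\mathrm i(k_2f-k_1\vartheta_1)}\,d\vartheta_1 .$$

Fix a positive eccentricity. As $l\to\infty$, the normalized weight $|q|^{-l-1}$ concentrates at the pericenter, where $f=\vartheta_1=0$. The integral is thus nonzero for large $l$. Choosing $l\equiv k_2\pmod2$, and then a suitable $\iota$, proves the claim.

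The form $h''$ is nondegenerate on $\nu^\perp$ exactly when its determinant bordered by $\nu=\nabla E-\omega e_3$ is nonzero. This determinant is a quadratic polynomial in $\omega$ with leading coefficient $-(E_{11}E_{22}-E_{12}^2)$. Apart from finitely many $\omega$, it is therefore a nontrivial analytic function on both domains. This proves part 1.

The set where $k$ is inactive does not depend on $\omega$. It lies in the zero set of a nontrivial analytic function, and hence in countably many smooth surfaces. The sets $\{k\cdot\nabla E=k_3\omega\}$ are disjoint for distinct $\omega$, so only countably many of them meet it in positive two-dimensional measure. Taking the union over $k$ proves part 2. ∎

## Appendix III: Proof of Proposition 3.2

We use two classical theorems.

**(a) Normal hyperbolicity [24], [25].** Suppose a smooth diffeomorphism has a compact invariant manifold that is hyperbolic in the normal directions, with subexponential growth in the tangent directions in both time directions. For each finite $l$, every sufficiently $C^\infty$-close map has a nearby invariant $C^l$ manifold, which contains all orbits that stay in a fixed neighborhood. Its local stable and unstable manifolds have invariant $C^l$ fibrations by strong leaves. These objects vary continuously, in $C^l$, with the map.

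**(b) Moser's twist theorem [26].** Given $\gamma$ and $l$, there is $l'$ with the following property. Let an annulus map $f$ have the intersection property and be sufficiently $C^{l'}$-close to $(\varphi,y_2)\mapsto(\varphi+\alpha+\tau by_2,\,y_2)$. For each $\beta\in\mathcal A_\alpha$ there is an embedding $K$ with $f\circ K=K\circ\mathcal R$, where $\mathcal R$ is the rotation by $\alpha+\tau b\beta$. The embedding is as close as desired in $C^l$ to $\varphi\mapsto(\varphi,\beta)$.

*Parts 1 and 2.* Cut off $\Psi-\Psi_\alpha$ outside $|y_2|\le3$ in a fixed way, and close the unperturbed cylinder up to a torus. Theorem (a) gives an invariant cylinder of any prescribed finite smoothness. Adjoining parameters as further neutral variables gives the same smoothness in the parameters.

On $|y_2|<3$, the restricted map $f$ is exact for the induced area form, so it has the intersection property. Theorem (b), with $l=12$, gives the circles. We normalize $K$ so that its first component minus $\varphi$ has mean zero.

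Suppose the vertical distance between two of these circles is everywhere at least $d$. By the twist, the lifts of their circle maps differ everywhere by at least $\tau|b|d/2$. Conjugating one of them to its rotation shows that the rotation angles differ by at least $\tau|b|d/4$. Thus $d\le4|\beta-\beta'|$, which gives part 1.

The invariant manifolds of $\Gamma_\beta$ are the unions of the strong leaves through it. They are Lagrangian, since their tangent areas contract under iteration in the appropriate time direction. A fixed finite number of iterates extends them over $J$, and they remain $C^1$-close to (3.4). This gives part 2.

*Parts 3 and 4.* Let $\mathcal L\zeta=Df(K)\zeta-\zeta\circ\mathcal R$. Use the frame formed by $K'$ and the vertical vector that spans unit area with it. In this frame, $\mathcal L\zeta=e$ reads

$$\zeta_2-\zeta_2\circ\mathcal R=e_2,\qquad\zeta_1-\zeta_1\circ\mathcal R+T\zeta_2=e_1,$$

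with $T$ close to $\tau b\neq0$. Fourier series solve each equation, up to a constant, with a loss of three derivatives. The mean of the second equation fixes the constant in $\zeta_2$, and the normalization fixes the constant in $\zeta_1$. Hence $\mathcal L$ is injective on normalized continuous functions, and $\|\zeta\|_{C^3}\le L_4\|\mathcal L\zeta\|_{C^9}$.

Let $\tilde K$ be a normalized solution, as in (b), for another map $\tilde f$ and the same $\beta$. Put $\zeta=\tilde K-K$. Taylor's formula gives

$$\|\mathcal L\zeta\|_{C^9}\le L_5\big(\|\tilde f-f\|_{C^9}+\|\zeta\|_{C^0}\|\zeta\|_{C^9}\big).$$

Since $\|\zeta\|_{C^9}$ is small, we obtain

$$\|\tilde K-K\|_{C^3}\le2L_4L_5\|\tilde f-f\|_{C^9}.\tag{A.2}$$

In particular $K$ is unique. By compactness it depends continuously on $(f,\beta)$.

Along a smooth family, (A.2) makes the difference quotients of $K$ precompact in $C^2$. Each limit is the unique normalized solution of $\mathcal L\zeta=-\dot f\circ K$, where $\dot f$ is the derivative in the parameter. The derivative of $K$ therefore exists, and the same compactness argument shows that it is continuous. Composing with the strong fibrations gives part 3.

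If a second map agrees with $\Psi$ near $\Gamma_\beta$, then $\Gamma_\beta$ lies on its cylinder by (a). By uniqueness it is the circle of that map. The local strong leaves depend only on the map near the circle, which gives part 4.

*Part 5.* This is a Lagrangian intersection argument in the spirit of [20]. Subtract a constant multiple of $d\varphi$ from $y\,d\theta$ to obtain a form $\varsigma$ with zero period on $\Gamma_\beta$. It has primitives $S^{\rm u}$ and $S^{\rm s}$ on the two branches. Over $J\times\mathbb T$, the function $S=S^{\rm u}-S^{\rm s}$ satisfies $\nabla S=Y^{\rm u}-Y^{\rm s}$. Its first and second derivatives are as small as we wish.

Write $\Psi^*\varsigma-\varsigma=dP$. The functions $S^{\rm u}\circ\Psi-S^{\rm u}-P$ and $S^{\rm s}\circ\Psi-S^{\rm s}-P$ are constant on their branches. Averaging over $\Gamma_\beta$ shows that the two constants are equal.

Let $z^{\rm u},z^{\rm s}$ be the points of the two graphs above $\theta$. Let $\theta^{\rm u},\theta^{\rm s}$ be the angles of their images, and suppose that these lie over $J$. The form $\varsigma$ vanishes on the vertical segment from $z^{\rm s}$ to $z^{\rm u}$. The image of this segment starts on the stable graph and has length $O(|\nabla S(\theta)|)$. Integrating $\varsigma$ along the image gives

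$$P(z^{\rm u})-P(z^{\rm s})=S^{\rm s}(\theta^{\rm u})-S^{\rm s}(\theta^{\rm s})+O(|\nabla S(\theta)|^2).$$

Together with the equality of the two constants, this yields

$$|S(\theta^{\rm u})-S(\theta)|\le L_6|\nabla S(\theta)|^2.\tag{A.3}$$

The same estimate holds with $\Psi^{-1}$ in place of $\Psi$.

Choose a compact interval $J'$ in the interior of $J$ with the following property. Under the unperturbed dynamics on (3.4), the image of its left endpoint and the preimage of its right endpoint are interior to $J'$. This is possible when $J$ is long enough.

Let $\theta_0$ maximize $S$ on $J'\times\mathbb T$, and suppose that $e=\nabla S(\theta_0)\ne0$. Then $\theta_0$ is on the boundary, say on the left. Put $\theta=\theta_0+10L_6e$. We may assume $10L_6\|S''\|_\infty\le1$, so that

$$S(\theta)\ge S(\theta_0)+5L_6|e|^2,\qquad|\nabla S(\theta)|\le2|e| .$$

By (A.3), $S(\theta^{\rm u})>S(\theta_0)$, although $\theta^{\rm u}\in J'\times\mathbb T$. On the right boundary we argue in the same way with $\Psi^{-1}$. Hence $\nabla S(\theta_0)=0$. ∎
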